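# THE COMPUTATIONAL COMPLEXITY OF PROJECTION-PURSUIT INDEPENDENCE TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Projection correlation and the multivariate Blum-Kiefer-Rosenblatt (BKR) correlation are robust alternatives to distance correlation, but their standard formulas cost $n^3$ and $n^4$ operations, against $n^2$. We consider samples without ties, and ignore factors polynomial in the number of digits. We show that both statistics can be evaluated to any precision in time $n^2$ in fixed dimensions. A randomized algorithm takes time $n^{\omega+\epsilon}$ in all dimensions up to $n$, where $\omega<2.38$ is the exponent of matrix multiplication. Under the 3SUM hypothesis, the exponent $2$ is optimal once one vector is bivariate. Under the clique hypothesis, the exponent $\omega$ is optimal once one dimension may grow as a power of $n$. Distance correlation takes nearly linear time in fixed dimensions. Testing is cheaper than evaluation. For vectors of any dimensions $p$ and $q$, we give unbiased randomized versions of the two robust statistics that cost $O\{(p+q)n\log^3n\}$ operations. Their permutation tests are valid in finite samples and attain the minimax separation rate $n^{-1}$ over all distributions.

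**Key words and phrases:** distance correlation; fine-grained complexity; independence test; minimax optimality; multilevel Monte Carlo; projection correlation

## 1. INTRODUCTION

Independence tests are often applied to large samples that contain outliers, such as gene expression profiles or asset returns. A test for such data has to be both robust and affordable. Let $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$ be random vectors. From $n$ independent observations we wish to test

$$H_0:\ \mathbf x\text{ and }\mathbf y\text{ are independent}.$$

Three popular tests average a univariate discrepancy over projections. Let $\boldsymbol\alpha$ and $\boldsymbol\beta$ be independent and uniform on the unit spheres of $\mathbb R^p$ and $\mathbb R^q$. For given directions, put

$$\Delta(s,t)=\mathrm{pr}(\boldsymbol\alpha^{\rm T}\mathbf x\le s,\boldsymbol\beta^{\rm T}\mathbf y\le t)-\mathrm{pr}(\boldsymbol\alpha^{\rm T}\mathbf x\le s)\,\mathrm{pr}(\boldsymbol\beta^{\rm T}\mathbf y\le t).$$

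The squared distance covariance DC of Székely et al. (2007) is proportional to $E\iint\Delta^2(s,t)\,ds\,dt$. The squared projection covariance of Zhu et al. (2017) and the multivariate BKR coefficient of Kim et al. (2020) are

$$\mathrm{PC}=4\pi^2E\Delta^2(\boldsymbol\alpha^{\rm T}\mathbf x_1,\boldsymbol\beta^{\rm T}\mathbf y_1),\qquad \mathrm{mBKR}=4\pi^2E\Delta^2(\boldsymbol\alpha^{\rm T}\mathbf x_1,\boldsymbol\beta^{\rm T}\mathbf y_2),$$

where $(\mathbf x_1,\mathbf y_1)$ and $(\mathbf x_2,\mathbf y_2)$ are independent copies of $(\mathbf x,\mathbf y)$.

Xu and Zhu (2022) compared the three tests. They obtained the separation rate $n^{-1}$ for each, with a moment condition for DC. They also showed that PC and mBKR withstand outliers that defeat DC. What favors DC in their comparison is cost: they reported $O(n^2)$, $O(n^3)$ and $O(n^4)$ operations for DC, PC and mBKR, respectively. We ask how much of this price of robustness is unavoidable.

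When $p=q=1$, nearly linear algorithms are known (Huo and Székely, 2016; Even-Zohar, 2020). In higher dimensions, speed has usually been gained by changing the statistic. Huang and Huo (2022) averaged univariate distance covariances over random projections. Zhang and Zhu (2024) changed the weight in PC to obtain a coefficient with quadratic cost. For kernel two-sample tests, Domingo-Enrich et al. (2023) and Choi et al. (2026) gave subquadratic procedures with power guarantees. The complexity of kernel sums over pairs of points was studied by Alman et al. (2020), among others. PC and mBKR are sums over triangles. We know of no earlier subcubic high-precision algorithm for them in general dimension, and of no lower bound.

Our first result determines their exponents, conditionally on two standard hypotheses of complexity theory. The table concerns samples without ties and omits factors polynomial in the number of digits. A star marks an exponent that is optimal under these hypotheses.

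| | DC | PC | mBKR |
|---|---|---|---|
| Xu and Zhu (2022) | $n^2$ | $n^3$ | $n^4$ |
| $p,q$ fixed, $\max(p,q)\ge2$ | $n$ | $n^2$ (∗) | $n^2$ (∗) |
| $p,q\le n^\gamma$, $0<\gamma\le0.3$ | $n^{2+\epsilon}$ (known) | $n^{\omega+\epsilon}$ (∗) | $n^{\omega+\epsilon}$ (∗) |

Our second result shows that a test can avoid these lower bounds. In any dimension, PC and mBKR can be computed in nearly linear time with a random error that is small enough to preserve the minimax rate.

We build on several known ideas.

- Theorem 1 adapts the fast multipole method (Greengard and Rokhlin, 1987; Callahan and Kosaraju, 1995).
- Theorem 2 uses the near preservation of areas by random projections (see Magen, 2007). Its main new ingredient is a decomposition of the nearly collinear triples that is compatible with matrix multiplication.
- Theorem 3 starts from the three-line configuration of Gajentaan and Overmars (1995) and from the reduction of cliques to triangles by Nešetřil and Poljak (1985).
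- Theorem 4 combines multilevel Monte Carlo (Giles, 2008) with thresholding. It allocates effort as in Levin's work investment strategy (see Goldreich, 2017).

All proofs are in the Supplementary Material, which follows Section 5.

## 2. SOME PRELIMINARIES

### 2.1 The Sample Statistics

Write $\mathcal D_n=\{(\mathbf x_i,\mathbf y_i):i=1,\dots,n\}$, with $n\ge6$. Given two directions and two anchor indexes $r$ and $s$, let

$$I_i=I(\boldsymbol\alpha^{\rm T}\mathbf x_i\le\boldsymbol\alpha^{\rm T}\mathbf x_r),\qquad J_i=I(\boldsymbol\beta^{\rm T}\mathbf y_i\le\boldsymbol\beta^{\rm T}\mathbf y_s),$$

$$h=\pi^2(I_i-I_l)(I_j-I_k)(J_i-J_l)(J_j-J_k).\tag{2.1}$$

The statistic $\widehat{\rm mBKR}$ is the average of $h$ over the directions and over distinct $i,j,k,l,r,s$. The statistic $\widehat{\rm PC}$ is the corresponding average with $s=r$. These are the U-statistics of Xu and Zhu (2022). Throughout, $T$ stands for either PC or mBKR, and $\widehat T$ for its estimate.

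A sample has *no ties* if the $\mathbf x_i$ are distinct and the $\mathbf y_i$ are distinct. For such a sample, let $a_{ijk}$ be the angle at $\mathbf x_k$ of the triangle $\mathbf x_i\mathbf x_j\mathbf x_k$, and set $a_{ijk}=0$ if two indexes agree. Define $b_{ijk}$ likewise from the $\mathbf y_i$. For distinct $i,j,r$, the average of $I_iI_j$ over $\boldsymbol\alpha$ is $1/2-a_{ijr}/(2\pi)$ (Escanciano, 2006). By symmetry it follows that

$$\begin{aligned}\widehat{\rm PC}&=\frac1{(n)_5}\sum_{(i,j,k,l,r)}a_{ijr}(b_{ijr}+b_{klr}-b_{ikr}-b_{jlr}),\\ \widehat{\rm mBKR}&=\frac1{(n)_6}\sum_{(i,j,k,l,r,s)}a_{ijr}(b_{ijs}+b_{kls}-b_{iks}-b_{jls}).\end{aligned}\tag{2.2}$$

Here $(n)_m=n(n-1)\cdots(n-m+1)$, and the sums run over distinct indexes. The U-statistic $\widehat{\rm DC}$ is obtained in $O(n)$ operations from the row sums of the two distance matrices and of their entrywise product (Xu and Zhu, 2022, equation (2.5)).

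**Proposition 1.** For a sample without ties, both statistics in (2.2) can be computed in $O(n^2)$ arithmetic operations from

$$R_{ik}=\sum_ja_{ijk},\qquad R'_{ik}=\sum_jb_{ijk},\qquad S=\sum_{i,j,k}a_{ijk}b_{ijk}.$$

Errors of size $\delta\le1$ in these quantities cause an error of at most $n^{O(1)}\delta$.

In particular, once the distances are known, $\widehat{\rm mBKR}$ has an exact formula of cost $O(n^3)$.

### 2.2 The Model of Computation

In Section 3 we count bit operations on a random access machine. The coordinates are integers of absolute value at most $2^L$, where $L\ge\log_2(npq)$. This covers fixed-point data after rescaling. To *evaluate* a statistic means to return it with absolute error at most $2^{-L}$.

The exponent $\omega$ is the infimum of the numbers $w$ such that two $n\times n$ matrices can be multiplied in $O(n^w)$ arithmetic operations. It satisfies $2\le\omega<2.38$ (Coppersmith and Winograd, 1990). Our lower bounds rest on the following hypotheses, which are unproved but widely used (Vassilevska Williams, 2018; Abboud et al., 2018). Both refer to randomized algorithms with success probability at least $2/3$.

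**3SUM hypothesis.** There is no $\epsilon>0$ for which the following can be decided in time $O(N^{2-\epsilon})$: given three sets of $N$ integers in $[-N^4,N^4]$, is there one element of each with sum zero?

**Clique hypothesis.** There is no $\epsilon>0$ such that, for all large fixed $r$, a clique of size $3r$ in a graph with $v$ vertices can be detected in time $O(v^{(\omega-\epsilon)r})$.

## 3. COMPLEXITY STUDY

We begin with fixed dimensions.

**Theorem 1.** Fix $p$ and $q$. On samples without ties, deterministic algorithms evaluate $\widehat{\rm DC}$ in time $O(nL^C)$, and $\widehat{\rm PC}$ and $\widehat{\rm mBKR}$ in time $O(n^2L^C)$. The constants depend only on $p$ and $q$.

The exponent $C$ grows with the dimensions, so high dimensions need another method. Any polynomial in the cosine of an angle can be summed over all triangles by matrix multiplication. The angle itself is a singular function of its cosine at collinear triples, so no single polynomial of small degree approximates it accurately. We sort the triangles by how flat they are and use a different polynomial for each class. Euclidean geometry forces enough structure on each class for matrix multiplication to remain efficient.

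**Theorem 2.** For every $\epsilon>0$, a randomized algorithm evaluates $\widehat{\rm PC}$ and $\widehat{\rm mBKR}$ on any sample without ties, with probability $1-O(n^{-2})$, in time

$$O\{n^{\omega-1+\epsilon}(n+p+q)L^C\}.$$

The constants depend only on $\epsilon$. For $p,q\le n$, the time is $O(n^{\omega+\epsilon}L^C)$.

Under the hypotheses of Section 2.2, neither exponent can be improved, even when $\mathbf y$ is univariate.

**Theorem 3.** Let $\widehat T$ be $\widehat{\rm PC}$ or $\widehat{\rm mBKR}$, and let $\epsilon,\gamma,C>0$. Consider randomized algorithms that succeed with probability at least $2/3$ on samples without ties.

1. Under the 3SUM hypothesis, for any fixed $p\ge2$ and $q\ge1$, no algorithm evaluates $\widehat T$ in time $O(n^{2-\epsilon}L^C)$.
2. Under the clique hypothesis, no algorithm evaluates $\widehat T$ in time $O(n^{\omega-\epsilon}L^C)$ on all samples with $p\le n^\gamma$ and $q=1$.

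For $p,q\le n^{0.3}$, rectangular matrix multiplication gives both distance matrices, and hence $\widehat{\rm DC}$, in $O(n^{2+\epsilon})$ arithmetic operations (Le Gall, 2012). Under the two hypotheses, the robust statistics are therefore harder than DC by a factor of about $n$ in fixed dimensions. When the dimensions are small powers of $n$, the factor is at least about $n^{\omega-2}$.

## 4. MINIMAX OPTIMALITY IN NEARLY LINEAR TIME

Theorem 3 concerns errors far below the sampling error of $\widehat T$. We now aim only at the sampling error. In this section ties are allowed. We count arithmetic operations and comparisons, and charge unit cost for a normal variate or a random index.

Averaging $K$ randomly projected statistics typically leaves a Monte Carlo variance of order $1/K$ under a fixed alternative. Matching the sampling variance then takes about $n$ projections, and hence quadratic time. We instead examine many projections on small subsamples and a few on large ones.

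A *random split* $f$ consists of the directions $\boldsymbol\alpha,\boldsymbol\beta$ and uniform anchors $r,s$. The anchors are independent for mBKR and equal for PC. Put

$$\widehat\Delta_f=n^{-1}\sum_iI_iJ_i-n^{-2}\sum_iI_i\sum_jJ_j,\qquad V=E(\widehat\Delta_f^2\mid\mathcal D_n).$$

Let $d=5$ for PC and $d=6$ for mBKR, and let $\rho_n=1-(n)_d/n^d\le15/n$. Averaging (2.1) over all $d$-tuples of indexes, distinct or not, gives

$$4\pi^2V=(1-\rho_n)\widehat T+\rho_nW,\tag{4.1}$$

where $W$ is the average of $h$ over the directions and the tuples that contain a repetition. Fix $0<\eta\le1$, put $M=\lceil\log_2n\rceil$, and proceed as follows.

1. Given $f$ and $0\le m<M$, let $\widehat\Delta_{f,m}$ be the average of $(I_i-I_j)(J_i-J_j)/2$ over $2^m$ independent uniform pairs $(i,j)\in\{1,\dots,n\}^2$. Set
$$Y_m=\{|\widehat\Delta_{f,m}|-(2^{-m}\log n)^{1/2}\}_+^2\quad(m<M),\qquad Y_M=\widehat\Delta_f^2.$$
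2. For $m=1,\dots,M$, average $K_m=\lceil\eta^{-2}2^{-m}n\log^2n\rceil$ independent copies of $Y_m-Y_{m-1}$. Each copy uses one fresh split for both of its terms. Let $\widetilde V$ be the sum of these $M$ averages.
3. Let $\widetilde W$ be the average of $\lceil\eta^{-2}\rceil$ independent values of $h$, each with random directions and a uniformly chosen tuple that contains a repetition. Return
$$\widetilde T=(4\pi^2\widetilde V-\rho_n\widetilde W)/(1-\rho_n).$$

**Theorem 4.** For every sample in any dimensions, $\widetilde T$ costs $O\{\eta^{-2}(p+q)n\log^3n\}$ operations and satisfies

$$E(\widetilde T\mid\mathcal D_n)=\widehat T,\qquad \mathrm{var}(\widetilde T\mid\mathcal D_n)\le C\eta^2\big(n^{-1}|\widehat T|+n^{-2}\big).$$

All constants are absolute.

Let $\eta\to0$, however slowly. Then $n^{1/2}(\widetilde T-\widehat T)\to0$ in probability. Moreover, $n(\widetilde T-\widehat T)\to0$ in probability whenever $n\widehat T$ is bounded in probability. Thus $\widetilde T$ inherits every limit law of $n\widehat T$ under the null or local alternatives, and every limit law of $n^{1/2}(\widehat T-T)$.

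To obtain a level-$\alpha$ test, take an integer $B\ge1/\alpha-1$ and apply $B$ independent uniform permutations to the $\mathbf y_i$. Compute $\widetilde T_0$ from the original sample and $\widetilde T_1,\dots,\widetilde T_B$ from the permuted ones, with fresh randomness each time. Reject $H_0$ if

$$\widetilde P=(B+1)^{-1}\Big\{1+\sum_{b=1}^BI(\widetilde T_b\ge\widetilde T_0)\Big\}\le\alpha.$$

Let $\widehat T_b$ and $\widehat P$ denote the exact statistics and the exact p-value for the same permutations.

**Theorem 5.** The following hold for all $n\ge6$, all $p,q$, all $0<\eta\le1$ and all distributions of $(\mathbf x,\mathbf y)$, with an absolute constant $C$.

1. Under $H_0$, $\mathrm{pr}(\widetilde P\le\alpha)\le\alpha$.
2. If $T\ge c/n$ for some $c>0$, then $\mathrm{pr}(\widetilde P>\alpha)\le C/(\alpha c)$.
3. For $0<t\le1$,
$$\mathrm{pr}(\widetilde P\ne\widehat P)\le B\{\mathrm{pr}(n|\widehat T_1-\widehat T_0|\le t)+C\eta^2/t^2\}.$$

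Xu and Zhu (2022, Theorem 3) showed that, for each $\xi<1-\alpha$, there is $c_0>0$ such that every level-$\alpha$ test has limiting worst-case type-II error at least $\xi$ over $\{T\ge c_0/n\}$. The second assertion therefore gives minimax rate optimality. With $\eta=1$ and $B$ fixed, the cost is within a factor $O(\log^3n)$ of the cost of reading the data. For small $\eta$, the third assertion says that the fast and exact p-values are likely to be identical, unless the exact statistics are nearly tied.

## 5. DISCUSSION

The price of robustness depends on what is computed. Under the 3SUM and clique hypotheses, evaluating PC or mBKR to high precision has exponent $2$ in fixed multivariate dimensions, and exponent $\omega$ when the dimensions may grow as a power of $n$, up to $n$. A minimax rate-optimal test has exponent $1$ in $n$, with no such hypothesis.

Theorems 1 and 2 identify exponents, and their constants are large. Proposition 1 and the procedure of Section 4 are simple to implement, but we have not studied them numerically. When the dimensions grow, the null spread of $n\widehat T$ may shrink. The tolerance $\eta$ must then shrink with it if the exact p-value is to be reproduced. Two questions remain open: the exponent when the dimensions are of order $\log n$, and the best trade-off between time and error between the precisions of Sections 3 and 4.

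## SUPPLEMENTARY MATERIAL

The letter $C$ denotes constants that may change from line to line.

### S1. Proof of Proposition 1

By inclusion-exclusion, each sum in (2.2) is a fixed integer combination of unrestricted sums in which some indexes are identified. The arrays $a$ and $b$ vanish when two of their own indexes agree. Each surviving term is therefore a power of $n$ times a sum of products $ab$ in which the two factors share zero, one, two or three indexes.

If at most two indexes are shared, the term takes $O(n^2)$ operations once the sums of $a$ and $b$ over each single index are known. Since $a_{ijk}=a_{jik}$, two of the three such sums of $a$ are given by $R$. The angles of a triangle add to $\pi$, so the third is

$$\sum_ka_{ijk}=(n-2)\pi-R_{ij}-R_{ji}\qquad(i\ne j).$$

The same holds for $b$.

If three indexes are shared, the term is $S$ or $S'=\sum a_{ijk}b_{jki}=\sum a_{ijk}b_{kij}$. The angle sum gives $S+2S'=\pi\sum a_{ijk}=\pi^2(n)_3/3$.

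The resulting formulas have degree at most two in $R$, $R'$ and $S$. Their numbers of terms, coefficients and arguments are all $n^{O(1)}$, which gives the error bound. ∎

### S2. Two Approximation Tools

**Lemma 1.** Let $s_0\in(0,1]$ be a power of two, $\Lambda\ge2$ and $0<\delta<1/2$. There is a polynomial $P$ of degree $D=O\{\Lambda\log(\Lambda/\delta)\}$, with coefficients bounded by $(C/s_0)^D$, such that

$$|P(\cos\theta)-\theta|\le\delta\quad\text{whenever }0\le\theta\le\pi\text{ and }s_0/\Lambda\le\sin^2\theta\le s_0.$$

The coefficients can be computed in time polynomial in $D$, $\log(1/s_0)$ and the number of bits required.

*Proof.* Write $\arcsin t=\sum c_kt^{2k+1}$, where $c_k\ge0$ and $\sum c_k=\pi/2$. Put $H(s)=\sum c_k(1-s)^k$, so that

$$\theta=\pi/2-H(\sin^2\theta)\cos\theta.$$

The function $H$ is analytic and bounded by $\pi/2$ on the disc $|s-1|<1$, which contains the disc $|s-s_0|<s_0$. By Cauchy's estimate, its $j$th Taylor coefficient at $s_0$ is at most $(\pi/2)s_0^{-j}$ in modulus. On $[s_0/\Lambda,s_0]$, the remainder after degree $D'$ is thus at most

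$$(\pi/2)\sum_{j>D'}(1-1/\Lambda)^j\le(\pi/2)\Lambda e^{-D'/\Lambda}.$$

Substituting $s=1-\cos^2\theta$ in the Taylor polynomial gives $P$. For $s_0=1$, the Taylor coefficients are $\pm c_k$. For $s_0\le1/2$, they follow recursively from $H(s_0)$ and the identity $H-2(1-s)H'=s^{-1/2}$. ∎

When $\sin\theta=0$ we use the exact formula $\theta=(\pi/2)(1-\cos\theta)$.

The second tool is a dyadic partition. For vectors or matrices $\xi,\xi'$ and an integer $l$, let

$$\nu_l(\xi,\xi')=I\big(\|\lfloor2^l\xi\rfloor-\lfloor2^l\xi'\rfloor\|_\infty\le1\big),$$

where the floor and the maximum norm are taken entrywise. This indicator is nonincreasing in $l$. If $\nu_l=1$ then $\|\xi-\xi'\|_\infty<2^{1-l}$, and if $\nu_l=0$ then $\|\xi-\xi'\|_\infty>2^{-l}$. Also,

$$\nu_l(\xi,\xi')=\sum_oI(\lfloor2^l\xi\rfloor=\lfloor2^l\xi'\rfloor+o),\tag{S1}$$

where $o$ ranges over the arrays with entries in $\{-1,0,1\}$.

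For nonzero $u\in\mathbb R^m$ put $\Pi(u)=uu^{\rm T}/\|u\|^2$. If $\theta$ is the angle between $u$ and $v$, then

$$\|\Pi(u)-\Pi(v)\|_F^2=2\sin^2\theta.\tag{S2}$$

Let $m$ be fixed, let $u$ and $v$ have integer coordinates with $O(L)$ bits, and write $\nu_l=\nu_l\{\Pi(u),\Pi(v)\}$. Either $\sin\theta=0$ or $\sin^2\theta\ge\|u\|^{-2}\|v\|^{-2}$. Hence, for some $l_1=O(L)$, we have $\nu_{l_1}=1$ exactly when $\sin\theta=0$. For any constant $l_0\le l_1$,

$$1=(1-\nu_{l_0})+\sum_{l_0<l\le l_1}(\nu_{l-1}-\nu_l)+\nu_{l_1}\tag{S3}$$

is a partition into $O(L)$ classes. On every class but the last, $\sin^2\theta$ lies in a known interval whose endpoints have a bounded ratio.

### S3. Proof of Theorem 1

Call an $n\times n$ matrix *elementary* if its entries are $f_ig_jI(u_i=v_j)$, for given numbers $f_i,g_j$ and labels $u_i,v_j$. Its row sums are found by sorting the labels, followed by $O(n)$ arithmetic operations. The entrywise product of two elementary matrices is elementary, since we may concatenate the labels.

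Fix an anchor $k$, and apply (S3) to $\mathbf x_i-\mathbf x_k$ and $\mathbf x_j-\mathbf x_k$ for $i,j\ne k$. By (S1), the indicator of each class is a sum of $O(1)$ elementary matrices. By Lemma 1, on each class $a_{ijk}$ is within $2^{-CL}$ of a polynomial of degree $O(L)$ in $\cos a_{ijk}$. This cosine is the inner product of two unit vectors in $\mathbb R^p$, one depending on $i$ and the other on $j$. Expanding in monomials writes the polynomial as a sum of $O(L^p)$ products $f_ig_j$.

Thus $(a_{ijk})_{i,j}$ is entrywise within $2^{-CL}$ of a sum of $O(L^{p+1})$ elementary matrices. The same holds for $b$ with $q$ in place of $p$, and for $(a_{ijk}b_{ijk})_{i,j}$ with $O(L^{p+q+2})$ terms. All factors are at most $2^{O(L^2)}$ in absolute value, so $O(L^2)$ binary places suffice. We obtain the row sums of all three matrices in time $nL^{O(1)}$. Repeating this for each $k$ gives $R$, $R'$ and $S$, and Proposition 1 applies.

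For DC, telescope $\nu_l(\mathbf x_i,\mathbf x_j)$ in the same way. It equals one at $l=-L-1$, and it equals $I(i=j)$ at $l=1$. On the class $\nu_{l-1}-\nu_l=1$, the number $s=\|\mathbf x_i-\mathbf x_j\|^2$ lies in $[4^{-l},16p\,4^{-l}]$. The binomial series of $s^{1/2}$ about the upper endpoint has error $2^{-CL}$ after $O(L)$ terms. The truncated series is a polynomial of degree $O(L)$ in $\mathbf x_i$, and hence a sum of $O(L^p)$ products $f_ig_j$. The two distance matrices and their entrywise product are therefore approximated by sums of $L^{O(1)}$ elementary matrices. Their row sums give $\widehat{\rm DC}$. ∎

### S4. Proof of Theorem 2

A *representation of width $N$* of an $n\times n\times n$ array $A$ is an identity

$$A_{ijk}=\sum_\lambda f^\lambda_{ij}\,g^\lambda_{jk}\,h^\lambda_{ki}$$

with two properties.

- For each label $\lambda$ there are index sets $\mathcal I_\lambda,\mathcal J_\lambda,\mathcal K_\lambda$ such that $f^\lambda$, $g^\lambda$ and $h^\lambda$ vanish outside the *faces* $\mathcal I_\lambda\times\mathcal J_\lambda$, $\mathcal J_\lambda\times\mathcal K_\lambda$ and $\mathcal K_\lambda\times\mathcal I_\lambda$, respectively.
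- Each ordered pair lies in at most $N$ faces of each of the three kinds.

We store a representation as the list of its nonzero entries with their labels. The list has at most $3Nn^2$ items. A single product $f_{ij}g_{jk}h_{ki}$ has width one.

**Lemma 2.** If two arrays have widths $N$ and $N'$, their sum has width $N+N'$ and their entrywise product has width $NN'$. Given a representation of width $N$, all sums of the array over one index can be computed in $O(Nn^{\omega+\epsilon})$ arithmetic operations, after sorting the list by label.

*Proof.* For the sum, join the two lists. For the product, use pairs of labels, multiply the corresponding matrices entrywise, and intersect the index sets. The new list is formed separately for each pair of indexes.

For the last claim, shrink the index sets to the indexes that occur in the list, and discard labels with an empty set. We have

$$\sum_kA_{ijk}=\sum_\lambda f^\lambda_{ij}(g^\lambda h^\lambda)_{ji}.$$

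Suppose the three sets of $\lambda$ have sizes $u\le v\le w$ in some order. By cutting the matrices into $u\times u$ blocks, we compute $g^\lambda h^\lambda$ at a cost of order

$$\lceil v/u\rceil\lceil w/u\rceil u^{\omega+\epsilon}\le4vw\,n^{\omega-2+\epsilon}.$$

The number $vw$ is the size of a face, and all faces together have size at most $3Nn^2$. The other two indexes are treated in the same way. ∎

The next lemma is the geometric core of the proof.

**Lemma 3.** Fix $m$. Let $z_1,\dots,z_n\in\mathbb Z^m$ be distinct points whose coordinates have $O(L)$ bits. The triples of distinct indexes can be partitioned into $O(L^4)$ classes with the following properties.

1. The indicator of each class has a representation of width $O(1)$, which can be constructed in time $n^2L^{O(1)}$.
2. On each class, either all triples are collinear, or the sine of the angle at $z_k$ is within a constant factor of a known positive number.

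The constants depend only on $m$.

*Proof.* **The classes.** Define the *scale* of a pair by $s_{ij}=\lfloor\log_2\|z_i-z_j\|\rfloor$. Fix one of the $O(L^3)$ possible values $(s_1,s_2,s_3)$ of $(s_{ij},s_{jk},s_{ki})$. Its indicator $E_{ijk}$ has width one. By the law of sines, the sine of one angle now determines the sines of the other two up to a factor of two. After a cyclic relabeling, we may therefore assume that $s_1$ is the largest scale and classify by the angle at $z_k$.

Apply (S3) to $z_i-z_k$ and $z_j-z_k$, with a constant $l_0$ to be chosen below. This gives the second property. Fix $l\ge l_0$, put $\phi=2^{-l}$, and define the *color* of a pair by $c_{ij}=\lfloor2^l\Pi(z_i-z_j)\rfloor$. By (S1), it remains to give width $O(1)$, for each offset $o$, to the array

$$E_{ijk}\,I(c_{ki}=c_{jk}+o).\tag{S4}$$

**Rescaling.** For each color $c$ that occurs, select one pair of that color and let $\Pi_c$ be its projector. Put

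$$M_c=\Pi_c+\phi^{-1}(\mathrm{Id}-\Pi_c).$$

Consider a triple for which (S4) equals one, and let $c=c_{ki}$. The projectors of the sides $ki$ and $jk$ are within $C\phi$ of $\Pi_c$. Because $s_1$ is the largest scale, the sine of the angle at $z_i$ is at most twice that at $z_k$. By (S2), the projector of the side $ij$ is also within $C\phi$ of $\Pi_c$. Each side vector $v$ therefore satisfies

$$\|(\mathrm{Id}-\Pi_c)v\|=\|\{\Pi(v)-\Pi_c\}v\|\le C_1\phi\|v\|,$$

where $C_1$ depends only on $m$. Choose $l_0$ so that $C_12^{-l_0}\le1/2$. A side $v$ of scale $s$ then obeys

$$\|\Pi_cM_cv\|\ge2^s/2,\qquad\|M_cv\|\le(2+2C_1)2^s.\tag{S5}$$

**The representation.** To each of the three vertex positions attach a grid of half-open cubes of edge length $2^s/(16m)$. Here $s$ is the smaller of the scales of the two sides that meet at that position. Every point of such a cube is within $2^s/32$ of its center.

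A label is a tuple $\lambda=(c,Q_1,Q_2,Q_3)$, consisting of an occurring color and one cube from each grid, subject to one condition. For each side, of scale $s$, the difference $w$ between the centers of the cubes at its two ends must satisfy

$$\|\Pi_cw\|\ge2^s/4,\qquad\|w\|\le(3+2C_1)2^s.\tag{S6}$$

Let $\mathcal I_\lambda$, $\mathcal J_\lambda$ and $\mathcal K_\lambda$ index the points $z$ for which $M_cz$ lies in $Q_1$, $Q_2$ and $Q_3$, respectively. On the three faces set

$$f^\lambda_{ij}=I(s_{ij}=s_1),\quad g^\lambda_{jk}=I(s_{jk}=s_2,\ c_{jk}=c-o),\quad h^\lambda_{ki}=I(s_{ki}=s_3,\ c_{ki}=c).$$

If (S4) equals one at a triple, then (S5) shows that the color $c_{ki}$ and the three cubes containing the rescaled points satisfy (S6). This is the only label that contributes at that triple. If (S4) equals zero, no label contributes. We have thus represented (S4).

**The width.** Suppose that a pair with difference vector $v$ lies in a face of $\lambda$, and that this face corresponds to the scale $s$. By (S6),

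$$\|\Pi_cv\|\ge2^s/8,\qquad\|(\mathrm{Id}-\Pi_c)v\|\le\phi\|M_cv\|\le C\phi2^s.$$

Hence $\|\Pi(v)-\Pi_c\|_F\le C\phi$, which leaves $O(1)$ choices for $c=\lfloor2^l\Pi_c\rfloor$. Given $c$, the pair determines two of the cubes. The third cube has edge length $2^{s'}/(16m)$, where $s'$ is the smaller scale of its two sides. By (S6), its center is within $C2^{s'}$ of the center of one of the two known cubes. This leaves $O(1)$ choices, so the width is $O(1)$.

Running this enumeration for every pair constructs the list. It uses only rational numbers with $O(L)$ bits. ∎

**Reduction to a constant dimension.** We may assume $p\ge2$. Fix $m\ge41$, and let $G$ be an $m\times p$ matrix of independent standard normal entries. For each triple, choose orthonormal vectors $u,u'$ whose span contains its sides. Consider $\|Gu\|^2$, $\|Gu'\|^2$ and the squared distance from $Gu'$ to the line spanned by $Gu$. These are chi-squared variables with $m$, $m$ and $m-1$ degrees of freedom.

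Put $t=n^{-10/(m-1)}$. We have $\mathrm{pr}(\chi_d^2\le t)\le t^{d/2}$, and Markov's inequality for the $m$th moment bounds the upper tail. Each of the three variables therefore lies outside $[t,1/t]$ with probability $O(n^{-5})$. With probability $1-O(n^{-2})$, on all the chosen planes the two singular values of $G$ satisfy

$$\sigma_1^2+\sigma_2^2\le2/t,\qquad\sigma_1^2\sigma_2^2\ge t^2.$$

In particular, $\sigma_2^2\ge t^3/2$ and $\sigma_1/\sigma_2\le2t^{-2}$.

Replace $G$ by the integer matrix $G'=\lfloor(np)^2G\rfloor$. After division by $(np)^2$, this changes $G$ by $O(n^{-2})$ in operator norm, so the condition numbers remain $O(t^{-2})$. The entries of $G'$ have $O(L)$ bits with probability $1-O(n^{-2})$. The matrix can be generated from random bits, to within total variation $n^{-2}$, in time $pL^{O(1)}$.

An injective linear map of a plane with condition number $\kappa$ changes the sine of any angle by a factor between $1/\kappa$ and $\kappa$. Thus the points $z_i=G'\mathbf x_i$ are distinct and have the same collinear triples as the $\mathbf x_i$. Their sines are those of the $\mathbf x_i$ up to a factor $O(t^{-2})$.

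**Assembly.** Apply Lemma 3 to the $z_i$. On each noncollinear class, $\sin^2a_{ijk}$ lies in a known interval $[s_0/\Lambda,s_0]$, with $\Lambda=O(t^{-8})$ and $2^{-O(L)}\le s_0\le1$. By Lemma 1, on each class $a_{ijk}$ is within $2^{-CL}$ of a polynomial of degree $D=O(\Lambda L)$ in

$$\cos a_{ijk}=\frac{d_{ki}}{2d_{jk}}+\frac{d_{jk}}{2d_{ki}}-\frac{d_{ij}^2}{2d_{jk}d_{ki}},\qquad d_{ij}=\|\mathbf x_i-\mathbf x_j\|.$$

Every monomial in these three terms has width one, so the polynomial has width $O(D^3)$. Multiply by the class indicators and add. This shows that $a$ is entrywise within $2^{-CL}$ of an array of width $N=O(L^4D^3)$. The same is true of $b$, and of the entrywise product $ab$ with width $N^2$.

The entries of these representations are at most $2^{O(DL)}$ in absolute value. Rounding them to $O(DL)$ binary places therefore preserves the accuracy. We then apply Lemma 2 in exact integer arithmetic, at an overhead polynomial in $DL$. This gives $R$, $R'$ and $S$ in time $n^{\omega+\epsilon+O(1/m)}L^{O(1)}$, where the constant in $O(1/m)$ is absolute.

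The squared distances come from $\lceil p/n\rceil+\lceil q/n\rceil$ products of $n\times n$ matrices. Take $m$ large, rename $\epsilon$, and apply Proposition 1. ∎

### S5. Proof of Theorem 3

**A common weight.** Let $n=3N$ and $y_i=i$. Divide the indexes into three consecutive groups $\mathcal A,\mathcal B,\mathcal C$ of size $N$. By (2.2),

$$\widehat T=\frac2{(n)_3}\sum_{i<j<k}(a_{jki}w_{jki}+a_{ikj}w_{ikj}+a_{ijk}w_{ijk}),\tag{S7}$$

where $w_{ijr}$ is the average of the bracket in (2.2) over the remaining indexes. These weights are bounded and do not depend on the $\mathbf x_i$.

With $J_i=I(i<s)$ we have $b_{ijs}=\pi(J_i-J_j)^2$. The bracket therefore equals $-2\pi(J_i-J_l)(J_j-J_k)$. Put $\psi_s(u)=I(u<s)-s$. Up to a uniform error $O(1/n)$,

$$w_{ijr}=-2\pi\psi_{r/n}(i/n)\psi_{r/n}(j/n)\ \text{ for PC},\qquad w_{ijr}=-2\pi\int_0^1\psi_s(i/n)\psi_s(j/n)\,ds\ \text{ for mBKR}.$$

For $u<v$, direct integration gives $\int_0^1\psi_s(u)\psi_s(v)\,ds=u^2/2+(1-v)^2/2-1/6$.

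For $(i,j,k)\in\mathcal A\times\mathcal B\times\mathcal C$, define

$$\Omega_{ijk}=w_{ikj}-(w_{jki}+w_{ijk})/2,$$

and put $(u,v,t)=(i,j,k)/n$. Then $1/3\le v\le2/3$ and $t-u\ge1/3$. Up to $O(1/n)$, the value of $\Omega_{ijk}$ is

$$2\pi v(1-v)+\pi u^2+\pi(1-t)^2\ge4\pi/9\quad\text{for PC},$$

$$(\pi/2)\{v^2-u^2+(1-v)^2-(1-t)^2\}\ge(\pi/6)(t-u)\ge\pi/18\quad\text{for mBKR}.$$

In both cases, for all large $n$,

$$\Omega_{ijk}\ge1/10.\tag{S8}$$

Each reduction below makes a bounded number of evaluations. Taking medians of repeated runs makes all of them correct with probability at least $2/3$.

**Proof of the first assertion.** It suffices to treat $p=2$ and $q=1$, since zero coordinates can be appended. Given a 3SUM instance, double the first and third sets and negate the second. Write the resulting integers as $e_1,\dots,e_n$, one set for each group. Then $|e_i|\le n^4$, and we must decide whether $e_i+e_k=2e_j$ for some $(i,j,k)\in\mathcal A\times\mathcal B\times\mathcal C$.

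For $|\tau|<1/2$, place the points at

$$(e_i,-1)\ \ (i\in\mathcal A),\qquad(e_j+\tau,0)\ \ (j\in\mathcal B),\qquad(e_k,1)\ \ (k\in\mathcal C).$$

Let $\widehat T(\tau)$ be the statistic. For $\tau>0$ we examine the second difference $Z=\widehat T(\tau)+\widehat T(-\tau)-2\widehat T(0)$.

A triple within one group contributes zero. Every other triple that is not a solution is noncollinear, with a fixed orientation, for all $|\tau|<1/2$. Each of its angles is then a constant plus a signed sum of at most two terms $\arctan(e\pm\tau)$, with $e$ constant. Such a triple contributes $O(\tau^2)$ to the second difference of the sum in (S7).

For a solution, put $e=e_j-e_i$. The angles at the outer points are $|\arctan(e\pm\tau)-\arctan e|$. Each has second difference

$$g_{ijk}=\arctan(e+\tau)-\arctan(e-\tau)\ge\tau/(5n^8).$$

The middle angle has second difference $-2g_{ijk}$. Therefore

$$(n)_3Z/2=-2\sum_{\text{solutions}}g_{ijk}\Omega_{ijk}+O(n^3\tau^2).$$

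Take $\tau=n^{-12}$. If there is no solution, the right side is $O(n^{-21})$. If there is one, (S8) shows that it is at most $-n^{-20}/25+O(n^{-21})$. For large $n$, three evaluations with error $n^{-24}$ distinguish the two cases.

Multiplying the coordinates by $n^{12}$ makes them integers, so $L=O(\log n)$ suffices. An algorithm with time $O(n^{2-\epsilon}L^C)$ would thus contradict the 3SUM hypothesis.

**Proof of the second assertion.** We may assume $\epsilon\le1/4$. Fix $r>\max(2/\gamma,3)$. Given a graph on $v$ vertices, list its cliques of size $r$, each with its vertices in a fixed order. Let $N\le v^r$ be their number. If $N<v^{r/2}$, check all triples of them directly, at cost $O(v^{3r/2})$. Otherwise, index each of $\mathcal A,\mathcal B,\mathcal C$ by this list.

The first two coordinates of $\mathbf x_i$ are $(-1,0)$ on $\mathcal A$, $(0,\zeta)$ on $\mathcal B$ and $(1,0)$ on $\mathcal C$. Here $\zeta>0$ is a rational constant to be chosen below. Put $\tau=1/v$. For each of the ordered pairs $(\mathcal A,\mathcal B)$, $(\mathcal B,\mathcal C)$, $(\mathcal C,\mathcal A)$ and each $(s,t)\in\{1,\dots,r\}^2$, append a block of $v$ coordinates with its own sign $e\in\{-1,1\}$. In this block:

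- a point of the first group has $e\tau$ times the adjacency vector of its $s$th vertex;
- a point of the second group has $\tau$ times the unit vector of its $t$th vertex;
- a point of the remaining group has zeros.

The points are distinct, and $p=2+3r^2v\le n^\gamma$ for large $v$. Distances within a group do not depend on the signs. For $i$ in the first group of an ordered pair and $j$ in the second,

$$\|\mathbf x_i-\mathbf x_j\|^2=D_{ij}-2\tau^2\sum_{s,t}e_{st}\,I(\text{vertex }s\text{ of }i\text{ is adjacent to vertex }t\text{ of }j).\tag{S9}$$

Here the $e_{st}$ are the signs for that ordered pair. The number $D_{ij}$ does not depend on any sign, and it is within $O(1/v)$ of the squared distance in the first two coordinates.

Let $Z$ be the average, over all choices of the $3r^2$ signs, of $\widehat T$ times the product of all the signs. A triple whose side lengths do not depend on some sign contributes zero to $Z$. By (S9), only triples in $\mathcal A\times\mathcal B\times\mathcal C$ with all $3r^2$ cross edges present can contribute. Since the graph has no loops, such a triple exists exactly when there is a clique of size $3r$.

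Regard the angles of such a triple as functions of the squared sides $U_1,U_2,U_3$, with $U_3$ opposite the vertex in $\mathcal B$. Put $m=r^2$ and $\partial=\partial_{U_1}^m\partial_{U_2}^m\partial_{U_3}^m$. Apply the identity

$$\{F(1)-F(-1)\}/2=\frac12\int_{-1}^1F'(e)\,de$$

to each sign in turn. The signed average of an angle $\theta$ becomes $(-2\tau^2)^{3m}\{\partial\theta+O(1/v)\}$, with $\partial\theta$ evaluated at the base point $(1+\zeta^2,1+\zeta^2,4)$.

Let $\Gamma$ be this derivative for the angle at the vertex in $\mathcal B$. The derivatives for the other two angles are equal by symmetry. The angle sum then makes both equal to $-\Gamma/2$. Hence

$$(n)_3Z/2=(-2\tau^2)^{3m}\sum_{\text{clique triples}}\{\Gamma\,\Omega_{ijk}+O(1/v)\}.\tag{S10}$$

It remains to choose $\zeta$ so that $\Gamma\ne0$. By the law of cosines, the angle at the vertex in $\mathcal B$ satisfies

$$\partial_{U_3}\theta=Q^{-1/2},\qquad Q=4U_1U_2-(U_1+U_2-U_3)^2.$$

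At the base point $Q=16\zeta^2$. As $\zeta\to0$, the gradient of $Q$ tends to $(8,8,-4)$, and its higher derivatives stay bounded. By the chain rule,

$$\Gamma=c_mQ^{1/2-3m}(\partial_{U_1}Q)^m(\partial_{U_2}Q)^m(\partial_{U_3}Q)^{m-1}+O(Q^{3/2-3m}),$$

where $c_m=\prod_{j=0}^{3m-2}(-1/2-j)\ne0$. So $\Gamma\ne0$ for a small enough rational $\zeta$, which depends only on $r$.

By (S8) and (S10), $Z=0$ if there is no clique of size $3r$. Otherwise $|Z|\ge c\,n^{-3}v^{-6m}$ for large $v$, with $c>0$ depending only on $r$. After clearing denominators, $2^{3m}$ evaluations with $L=O(\log n)$ distinguish the two cases.

Building the samples costs $v^{r+1}$, up to logarithmic factors. Since $n\le3v^r$, an algorithm with time $O(n^{\omega-\epsilon}L^C)$ would detect the clique in time $O(v^{(\omega-\epsilon/2)r})$ for every large $r$. This contradicts the clique hypothesis. ∎

### S6. Proof of Theorem 4

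We condition on $\mathcal D_n$ throughout. Since $|\widehat\Delta_{f,0}|\le1/2<(\log n)^{1/2}$, we have $Y_0=0$. The expectations telescope, so $E\widetilde V=EY_M=V$. Also $E\widetilde W=W$. Unbiasedness now follows from (4.1).

Given $f$, the variable $\widehat\Delta_{f,m}$ is an average of $2^m$ independent terms in $[-1/2,1/2]$ with mean $\widehat\Delta_f$. Put $t_m=(2^{-m}\log n)^{1/2}$. By Hoeffding's inequality, $|\widehat\Delta_{f,m}-\widehat\Delta_f|\le t_m$ with probability at least $1-2n^{-2}$. On this event,

$$(|\widehat\Delta_f|-2t_m)_+^2\le Y_m\le\widehat\Delta_f^2,\qquad\text{so}\qquad|Y_m-\widehat\Delta_f^2|\le4t_m|\widehat\Delta_f|.$$

Off this event, the difference is at most $1/4$. Hence $E(Y_m-\widehat\Delta_f^2)^2\le16t_m^2V+n^{-2}$, and this bound is trivially true for $m=M$ as well. Therefore

$$\mathrm{var}(\widetilde V)\le C\sum_{m=1}^M\frac{2^{-m}V\log n+n^{-2}}{K_m}\le C\eta^2\sum_{m=1}^M\Big(\frac V{n\log n}+\frac{2^m}{n^3}\Big)\le C\eta^2\Big(\frac Vn+\frac1{n^2}\Big).$$

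Since $|h|\le\pi^2$, we have $\mathrm{var}(\rho_n\widetilde W)\le C\eta^2/n^2$. For the same reason, (4.1) gives

$$|4\pi^2V-\widehat T|\le C/n.\tag{S11}$$

The variance bound follows, because $1-\rho_n\ge6!/6^6$.

One copy of $Y_m-Y_{m-1}$ costs $O\{2^m(p+q)\}$ operations. This includes the case $m=M$, since $n\le2^M$. Finally, $\sum_mK_m2^m=O(\eta^{-2}n\log^3n)$. A tuple with a repetition is drawn by first drawing its pattern of equal indexes, so the third step costs $O\{\eta^{-2}(p+q)\}$. ∎

### S7. Proof of Theorem 5

**First assertion.** Under $H_0$, the variables $\widetilde T_0,\dots,\widetilde T_B$ are exchangeable. Hence $\widetilde P$ is a valid p-value.

**The permuted statistics.** Fix the directions and the two anchor points. Under a uniform permutation, $\widehat\Delta_f$ has mean zero and variance

$$\bar I(1-\bar I)\bar J(1-\bar J)/(n-1)\le1/n,$$

where $\bar I$ and $\bar J$ are the sample means of the indicators. For mBKR, the anchor points are independent of the permutation.

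For PC, we must also condition on the permutation pairing the two anchor points. A uniform permutation is turned into one with this conditional law by at most one transposition. This changes $\widehat\Delta_f$ by at most $2/n$.

In both cases, the permuted sample has $EV\le C/n$. By (S11) and Theorem 4,

$$E|\widehat T_1|\le C/n,\qquad E|\widetilde T_1|\le C/n.\tag{S12}$$

**Second assertion.** We may assume that $nT$ exceeds a large absolute constant, since the bound is otherwise trivial. Put $\mu=T/(4\pi^2)$ and $\Delta_f=\Delta(\boldsymbol\alpha^{\rm T}\mathbf x_r,\boldsymbol\beta^{\rm T}\mathbf y_s)$. Define

$$V_0=E(\Delta_f^2\mid\mathcal D_n),\qquad V_1=E\{(\widehat\Delta_f-\Delta_f)^2\mid\mathcal D_n\}.$$

Then $V\ge V_0/2-V_1$. Given the directions and the anchor observations, the other observations are independent copies of $(\mathbf x,\mathbf y)$. Hence $EV_1\le C/n$.

For PC, $V_0$ is an average of $n$ independent variables in $[0,1]$ with mean $\mu$. Its variance is at most $\mu/n$. For mBKR, $V_0$ is at least $1-1/n$ times a U-statistic of order two with kernel in $[0,1]$ and mean $\mu$. That U-statistic has variance at most $2\mu/n$.

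By the inequalities of Chebyshev and Markov, $V_0\ge\mu/2$ and $V_1\le\mu/8$ except with probability $C/(nT)$. On this event $V\ge\mu/8$, and (S11) gives $\widehat T_0\ge T/10$. Theorem 4 and Chebyshev's inequality then yield

$$\mathrm{pr}(\widetilde T_0<T/20)\le C/(nT).$$

Suppose that $\widetilde T_0\ge T/20$ and $\widetilde P>\alpha$. Then at least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ of the permuted statistics are at least $T/20$. By Markov's inequality and (S12), this has probability at most

$$(2/\alpha)\,\mathrm{pr}(\widetilde T_1\ge T/20)\le C/(\alpha nT).$$

Adding the two bounds proves the assertion.

**Third assertion.** Condition on the data and the first permutation, and put $G=n|\widehat T_1-\widehat T_0|$. Suppose that $G>t$. By Theorem 4 and Chebyshev's inequality, the conditional probability that $I(\widetilde T_1\ge\widetilde T_0)\ne I(\widehat T_1\ge\widehat T_0)$ is at most

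$$\frac{C\eta^2(n|\widehat T_0|+n|\widehat T_1|+1)}{G^2}\le\frac{C\eta^2(G+2n|\widehat T_1|+1)}{G^2}\le\frac{C\eta^2(1+n|\widehat T_1|)}{t^2}.$$

Take expectations, use (S12), and sum over the $B$ permutations. ∎

## REFERENCE

Abboud, A., Backurs, A., and Vassilevska Williams, V. (2018). "If the current clique algorithms are optimal, so is Valiant's parser." *SIAM Journal on Computing*, **47**, 2527–2555.

Alman, J., Chu, T., Schild, A., and Song, Z. (2020). "Algorithms and hardness for linear algebra on geometric graphs." *IEEE Symposium on Foundations of Computer Science*.

Callahan, P. and Kosaraju, S. R. (1995). "A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields." *Journal of the ACM*, **42**, 67–90.

Choi, I., Pandey, S., and Sarkar, P. (2026). "Minimax-optimal kernel two-sample testing in sub-quadratic time." arXiv:2612.05470.

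Coppersmith, D. and Winograd, S. (1990). "Matrix multiplication via arithmetic progressions." *Journal of Symbolic Computation*, **9**, 251–280.

Domingo-Enrich, C., Dwivedi, R., and Mackey, L. (2023). "Compress then test: powerful kernel testing in near-linear time." *International Conference on Artificial Intelligence and Statistics*.

Escanciano, J. (2006). "A consistent diagnostic test for regression models using projections." *Econometric Theory*, **22**, 1030–1051.

Even-Zohar, C. (2020). "independence: Fast rank tests." arXiv:2010.09712.

Gajentaan, A. and Overmars, M. (1995). "On a class of O(n²) problems in computational geometry." *Computational Geometry*, **5**, 165–185.

Giles, M. (2008). "Multilevel Monte Carlo path simulation." *Operations Research*, **56**, 607–617.

Goldreich, O. (2017). *Introduction to Property Testing.* Cambridge: Cambridge University Press.

Greengard, L. and Rokhlin, V. (1987). "A fast algorithm for particle simulations." *Journal of Computational Physics*, **73**, 325–348.

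Huang, C. and Huo, X. (2022). "A statistically and numerically efficient independence test based on random projections and distance covariance." *Frontiers in Applied Mathematics and Statistics*, **7**, 779841.

Huo, X. and Székely, G. (2016). "Fast computing for distance covariance." *Technometrics*, **58**, 435–447.

Kim, I., Balakrishnan, S., and Wasserman, L. (2020). "Robust multivariate nonparametric tests via projection averaging." *Annals of Statistics*, **48**, 3417–3441.

Le Gall, F. (2012). "Faster algorithms for rectangular matrix multiplication." *IEEE Symposium on Foundations of Computer Science*.

Magen, A. (2007). "Dimensionality reductions in ℓ₂ that preserve volumes and distance to affine spaces." *Discrete and Computational Geometry*, **38**, 139–153.

Nešetřil, J. and Poljak, S. (1985). "On the complexity of the subgraph problem." *Commentationes Mathematicae Universitatis Carolinae*, **26**, 415–419.

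Székely, G., Rizzo, M., and Bakirov, N. (2007). "Measuring and testing dependence by correlation of distances." *Annals of Statistics*, **35**, 2769–2794.

Vassilevska Williams, V. (2018). "On some fine-grained questions in algorithms and complexity." *Proceedings of the International Congress of Mathematicians*.

Xu, K. and Zhu, L. (2022). "Power analysis of projection-pursuit independence tests." *Statistica Sinica*, **32**. doi:10.5705/ss.202019.0457.

Zhang, Y. and Zhu, L. (2024). "Projective independence tests in high dimensions: the curses and the cures." *Biometrika*, **111**, 1013–1027.

Zhu, L., Xu, K., Li, R., and Zhong, W. (2017). "Projection correlation between two random vectors." *Biometrika*, **104**, 829–843.
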